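# The least excess of non-probabilistic odds for finitely many models when the client may keep cash

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster has $N$ candidate models, one of which is correct, and quotes odds on $m$ events in each of $T$ rounds to a client who knows the correct model. If the client must stake their entire wealth, as in Judd's logarithmic game, then a total excess of about $\log N$ protects the forecaster. We find what is needed when the client may keep cash and the forecaster tolerates growth of the client's expected wealth by a factor $K\ge2$. For the worst model class, the least expected total excess is
$$(1+o(1))\sqrt{2\Big(1-\frac1m\Big)\,T\,N\log\frac K{K-1}}$$
as first $T$ and then $N/K$ tend to infinity, with $m$ fixed. The formula holds for both linear and logarithmic utility. For two events we find the least excess up to absolute constants whenever $N\ge25K$ and $T\ge10(\log_2K)^2$. For two events, a long enough game and $N/K$ large compared with $\log K$, we also construct classes on which any forecaster who charges much less is bankrupted with probability close to one.

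## 1 Introduction

This paper asks how cheaply a forecaster can stand behind a forecast. Consider a weather service that runs many rival models and sells frost cover each evening at odds derived from them. A grower who knows which model is right has no reason to buy every evening. The grower can wait for the few evenings on which that model departs from the consensus. The service does not know which evenings these are, so it may have to raise its prices whenever any plausible model dissents.

Judd (2015) proposed that forecasters issue *non-probabilistic odds*, that is, prices for a complete set of exclusive events that sum to more than one. His forecaster may not look at the bets, and seeks the smallest excess over one that avoids bankruptcy. We prove lower bounds on this excess that apply to every forecaster, and give odds that match them.

The next two subsections explain the role of forced bets and describe earlier work. Section 2 sets out the game and finds the least excess with its sharp constant. Section 3 gives two examples with a two-colour urn: one determines the order of the least excess in games of finite length, and the other shows that a simple failure of stirring is already expensive. Section 4 passes from expected wealth to actual bankruptcy.

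### 1.1 Forced and optional bets

For logarithmic utility, Judd shows that the best odds under a given prior are the posterior probabilities multiplied by a common factor. His client must stake their entire wealth in every round. As he notes, following Kelly (1956), a client facing an excess would prefer to hold some wealth back. He regards the restriction as offset by the client's better information.

We show that the restriction can make an exponential difference. With forced bets and $N$ models, a total excess of about $\log N$ suffices however long the game is. With optional bets and a reserve of about $K$ times the client's initial wealth, the worst case in a long game is of order $\sqrt{TN/K}$, provided $N$ is well above $K$. On one of our classes, a client who may keep cash gains asymptotically as much from Judd's odds as from posterior probabilities with no excess at all.

### 1.2 Odds and other measures of uncertainty

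The case of no excess is classical. A Bayesian mixture with weights $1/K_i$ limits the expected gain of a client who knows model $i$ to a factor $K_i$. Such weights are available when Kraft's inequality $\sum_i1/K_i\le1$ holds (for mixtures and gambling see Cesa-Bianchi and Lugosi, 2006, chapter 9). Our main result gives the price, paid in excess, of violating this inequality by a large factor.

The closest earlier bounds concern learners who must say when they are unsure (Li, Littman and Walsh, 2008). Diuk, Li and Leffler (2009) show that with $N$ probabilistic experts, accuracy $\varepsilon$ takes of order $N/\varepsilon^2$ abstentions, up to logarithms. The bounds of Russo and Van Roy (2013) on the summed widths of confidence sets are likewise of order $\sqrt{TN}$ for a finite class in a long game, up to logarithms. These results suggest our rate for fixed $K$, but give neither the dependence on a reserve nor the constant. Nor do the abstention bounds apply directly to odds, since solvent odds may understate the true probability in many rounds. Sayedi, Zadimoghaddam and Blum (2010) trade abstentions against mistakes for deterministic concepts, which is analogous to our trade of excess against reserve.

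Bhatt, Ordentlich and Sabag (2025) and Tal and Sabag (2025) find the exact optimal loss of a bookmaker who sees a sequence of bets on a single event. Their information is the reverse of Judd's, whose forecaster sees outcomes and no bets. Santhanam and Anantharam (2015) characterise the classes of loss distributions that can be insured with finite premiums.

We borrow three ideas. Bounding a trader's gains through a law that lies inside the bid-ask spread is standard in finance (Jouini and Kallal, 1995). Our explicit odds are upper predictive probabilities for the $\varepsilon$-contamination priors of robust Bayesian analysis (Berger and Berliner, 1986), and what we add is their optimality in this game. Obtaining a cost of order $\sqrt T$ from a slowly moving martingale of beliefs is familiar from Mertens and Zamir (1977).

## 2 Computation of the least excess

We keep Judd's three players: the Forecaster, the Client and Nature. Logarithms are natural unless a base is shown.

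### 2.1 The Game

In round $t=1,\dots,T$, Nature selects an event $x_t\in\{1,\dots,m\}$. Write $x^t=(x_1,\dots,x_t)$. A *model* is any probability law for $x^T$, so the rounds need not be independent. Nature follows one of the models $P_1,\dots,P_N$, and $E_i$ denotes expectation under $P_i$. The Forecaster knows this class but not which member is correct.

Before round $t$ the Forecaster announces odds $q_t(x)>0$, which are functions of $x^{t-1}$. The excess and the total excess are
$$e_t=\sum_xq_t(x)-1,\qquad S=\sum_{t=1}^Te_t,$$
and we require $e_t\ge0$.

The Client starts with wealth $W_0=1$. In round $t$ the Client stakes fractions $f_t(x)\ge0$ of current wealth, also functions of $x^{t-1}$, with $\sum_xf_t(x)\le1$. Thus
$$W_t=W_{t-1}\Big(1-\sum_xf_t(x)+\frac{f_t(x_t)}{q_t(x_t)}\Big).$$
Forced bets are the case $\sum_xf_t(x)=1$.

If a Client who may keep cash is to have no expected gain at all, the odds must cover every model that has not been logically refuted. The Forecaster therefore sets an *allowance* $K_i\ge2$ for each model. The odds are *solvent for linear utility* if
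$$E_iW_T\le K_i\quad\text{for every $i$ and every Client strategy.}$$
They are *solvent for logarithmic utility* if instead $E_i\log W_T\le\log K_i$ for every $i$ and every strategy. Both definitions cover a Client who knows $i$, and the first implies the second by Jensen's inequality.

The least excess for the worst class is
$$A=\sup_{P_1,\dots,P_N}\ \inf_{\text{solvent odds}}\ \max_iE_iS .$$
We write $A_{\rm lin}$ or $A_{\log}$ according to the utility, so $A_{\log}\le A_{\rm lin}$.

For comparison, suppose bets are forced. Against the predictive probabilities of the uniform mixture of the models, every strategy has $E_iW_T\le N$. Multiplying these odds by $N^{1/T}$ divides a forced Client's final wealth by $N$. Thus even an allowance of one is met with total excess $T(N^{1/T}-1)$, which tends to $\log N$.

**Theorem 1.** *Let $m\ge2$ and $K_1,\dots,K_N\ge2$, and put*
$$\gamma=1-\frac1m,\qquad D=\sum_{i=1}^N\log\frac{K_i}{K_i-1}.$$
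*For every $T$,*
$$A_{\rm lin}\le\sqrt{2\gamma TD}+2D,\tag{1}$$
*and the term $2D$ may be omitted when $m=2$. With $m$, $N$ and the allowances fixed,*
$$\liminf_{T\to\infty}\frac{A_{\log}}{\sqrt{2\gamma TD}}\ \ge\ 1-\frac{m\log(2+4D)}D.\tag{2}$$

The number $D$ lies between the Kraft sum $\sum_i1/K_i$ and twice that sum. For fixed $m$, the two bounds therefore agree to leading order as the Kraft sum grows. We prove (2) first.

### 2.2 Client strategies; logarithmic utility

Two observations underlie all our lower bounds.

The first compares actual odds $q$ with reference odds $q^\circ$. Suppose the Client stakes a fraction $f$ on one event. A loss multiplies wealth by $1-f$ whatever the odds. A win at the reference odds multiplies it by $G=1-f+f/q^\circ$. With $\lambda=f/(q^\circ G)\in[0,1]$ we have $1-f+f/q=G(1-\lambda+\lambda q^\circ/q)$. By concavity of the logarithm,
$$\log(1-f+f/q)\ \ge\ \log G-\lambda\log(q/q^\circ)\ \ge\ \log G-\lambda\,(q/q^\circ-1).\tag{3}$$
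We call $\lambda(q/q^\circ-1)$ the *fee* on the winning bet. It may be negative.

The second is a way to specify models. Let $U$ be the law of a well-stirred urn, under which the $x_t$ are independent and uniform. A nonnegative $U$-martingale $\Lambda$ with $\Lambda(0)=1$ defines a model $P=\Lambda(T)\,U$, and
$$E_PF=E_U[\Lambda(t)F]\quad\text{for every function $F$ of $x^t$.}\tag{4}$$

#### 2.2.1 A class of rival models

We may assume that the right side of (2) is positive, and hence that $N\ge2$. Take $P_N=U$ and call the other models *rivals*. For $i<N$ put $k_i=K_i-1$, and let
$$D'=\sum_{i<N}\log(1+1/k_i),\qquad\text{so that}\quad D-\log2\le D'\le D.$$
Choose $g\in(0,1)$ such that, with $h=(m-1)g$,
$$-\log(1+h)-(m-1)\log(1-g)=D'/T.\tag{5}$$
This is possible because the left side increases continuously from $0$ to $\infty$. It is asymptotic to $h^2/(2\gamma)$ as $g\to0$, so $h\sim\sqrt{2\gamma D'/T}$ as $T\to\infty$.

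Give rival $i$ a score $Y_i$, initially $1+1/k_i$, and call it *alive* if $(1-g)Y_i\ge1$. As long as at least $m$ rivals are alive, each round is a contest among the $m$ living rivals of least index, one being assigned to each event. The rival whose event occurs has its score multiplied by $1+h$. The other contestants have theirs multiplied by $1-g$. No other scores change.

Each score is a $U$-martingale and never falls below one. Put $Z_i=Y_i-1$, and let $P_i$ be the model defined by the martingale $k_iZ_i$.

By (5), every contest lowers $\sum_i\log Y_i$ by exactly $D'/T$, whatever its outcome. This sum starts at $D'$ and stays nonnegative. Hence the number $\tau$ of contests is at most $T$, fewer than $m$ rivals are alive at time $T$, and
$$\tau=\frac T{D'}\Big(D'-\sum_{i<N}\log Y_i(T)\Big).\tag{6}$$

#### 2.2.2 Backing a rival

A Client who knows that rival $i$ is correct bets only in that rival's contests. The Client stakes the fraction
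$$f=\frac g{(1-g)Z}$$
on the rival's event, where $Z$ is the current value of $Z_i$. Since the rival is alive, $f\le1$.

Take $q^\circ=(1+h)/m$, so that $1/q^\circ-1=(m-1)(1-g)/(1+h)$. Let primes denote values after the round. After a loss $Z'=Z-gY$, and
$$\frac{Z'/Y'}{Z/Y}=1-\frac g{(1-g)Z}=1-f.$$
After a win $Z'=Z+hY$, and
$$\frac{Z'/Y'}{Z/Y}=1+\frac h{(1+h)Z}=G,\qquad \lambda=\frac{mg}{(1-g)Z'}.$$
At the reference odds, the Client's wealth would therefore always equal $K_iZ_i/Y_i$.

For arbitrary odds, (3) gives, $P_i$-almost surely,
$$\log W_T\ge\log K_i-\log\Big(1+\frac1{Z_i(T)}\Big)-\frac{mg}{1-g}\sum_{t\text{ won by }i}\frac1{Z_i(t)}\Big(\frac{q_t(x_t)}{q^\circ}-1\Big).$$
Suppose the odds are solvent for logarithmic utility. Take the expectation $E_i$, apply (4) to each term and divide by $k_i$. With $\varphi(z)=z\log(1+1/z)$ and $\varphi(0)=0$, the result is
$$\frac{mg}{1-g}\,E_U\sum_{t\text{ won by }i}\Big(\frac{q_t(x_t)}{q^\circ}-1\Big)\ \ge\ -E_U\varphi(Z_i(T)).$$

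The weights $1/Z_i(t)$ have cancelled. Each contest has exactly one winner, and
$$E_U\big[q_t(x_t)/q^\circ-1\,\big|\,x^{t-1}\big]=\frac{e_t-h}{1+h}.$$
Summing over the rivals, and using $e_t\ge0$ after the contests end, we obtain
$$E_US\ \ge\ h\,E_U\tau-\frac{(1-g)(1+h)}{mg}\,E_U\sum_{i<N}\varphi(Z_i(T)).\tag{7}$$

Now let $T\to\infty$. A rival that is not alive has $Z_i<g/(1-g)\to0$. At most $m-1$ rivals remain alive, and $\varphi\le1$, so
$$E_U\sum_{i<N}\varphi(Z_i(T))\le m-1+o(1).$$
Each living rival has $Y_i\le1+\sum_jZ_j$, and $E_U\sum_jZ_j(T)=\sum_j1/k_j\le2D$. By Jensen's inequality,
$$E_U\sum_{i<N}\log Y_i(T)\le(m-1)\log(1+2D)+o(1).$$
Finally, $hT/D'\sim\sqrt{2\gamma T/D'}$ and $1/(mg)=\gamma/h\sim\frac12\sqrt{2\gamma T/D'}$. Substituting these estimates and (6) into (7) gives, uniformly over solvent odds,
$$\frac{E_US}{\sqrt T}\ \ge\ \sqrt{\frac{2\gamma}{D'}}\Big(D'-(m-1)\log(1+2D)-\frac{m-1}2\Big)-o(1).$$
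The bracket is at least $D-m\log(2+4D)$, which is positive. Since $D'\le D$ and $U$ belongs to the class, this proves (2). ∎

### 2.3 Forecaster strategies; linear utility

Fix any class. Suppose that for each $i$ we have probability vectors $r_i(\cdot\mid x^{t-1})$ such that
$$\prod_{t=1}^Tr_i(x_t\mid x^{t-1})\ \ge\ P_i(x^T)/K_i\quad\text{for all }x^T.\tag{8}$$
Then any odds with $q_t(x)\ge\max_ir_i(x\mid x^{t-1})$ are solvent for linear utility. Indeed, under the law $R_i$ with conditional probabilities $r_i$, the wealth of every strategy is a nonnegative supermartingale. Hence $E_iW_T\le K_iE_{R_i}W_T\le K_i$.

We take $q_t=\max_ir_i$, whose excess is nonnegative. Any odds that vanish can be raised by an arbitrarily small amount, which does not affect the infimum defining $A$.

#### 2.3.1 Odds from a working model

Let $M$ be any law, such as a favoured model or the mixture given by a prior. The conditional probabilities of
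$$R_i=\frac1{K_i}P_i+\Big(1-\frac1{K_i}\Big)M,$$
chosen arbitrarily on null histories, satisfy (8). They give the odds
$$q_t(x)=\max_i\frac{P_i(x^{t-1}x)+(K_i-1)M(x^{t-1}x)}{P_i(x^{t-1})+(K_i-1)M(x^{t-1})}.\tag{9}$$
When $M$ comes from a prior and all allowances equal $K$, these are the upper predictive probabilities for contamination level $1/K$.

To bound their excess, consider one round. Let $\pi$ be the conditional law under $M$, and put $d=\sum_i\mathrm{KL}(\pi\|r_i)$, where KL is the Kullback–Leibler divergence. Assign each event to one index that attains the maximum in (9). This divides the events into at most $m$ nonempty sets $I_i$. For these sets put
$$b_i=\pi(I_i),\qquad\delta_i=(r_i(I_i)-b_i)_+,\qquad v_i=b_i(1-b_i)+\delta_i,\qquad\delta=\sum_i\delta_i.$$
The excess in this round is at most $\delta$.

Merging events cannot increase divergence, so whenever $\delta_i>0$,
$$\mathrm{KL}(\pi\|r_i)\ \ge\ \int_{b_i}^{b_i+\delta_i}\frac{y-b_i}{y(1-y)}\,dy\ \ge\ \frac{\delta_i^2}{2v_i}.$$
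Since $\sum_ib_i^2\ge1/m$, we have $\sum_iv_i\le\gamma+\delta$. The Cauchy–Schwarz inequality gives $\delta^2\le2d(\gamma+\delta)$. Restoring the index of the round,
$$e_t\le\sqrt{2\gamma d_t}+2d_t.$$
When $m=2$ we may replace each $v_i$ by $1/4$, which gives $e_t\le\sqrt{d_t}$.

By the chain rule, and because $R_i\ge(1-1/K_i)M$,
$$E_M\sum_td_t=\sum_i\mathrm{KL}(M\|R_i)\le D.$$
Another use of the Cauchy–Schwarz inequality shows that the odds (9) satisfy
$$E_MS\le\sqrt{2\gamma TD}+2D,\tag{10}$$
without the last term when $m=2$.

#### 2.3.2 Odds for the worst model

The families $r=(r_i)$ satisfying (8) form a nonempty compact set $\mathcal R$ of finite dimension. It is convex because the geometric mean is concave. With $q_t=\max_ir_i$, each $E_jS$ is a continuous convex function of $r$.

The minimax theorem allows the order of optimisation to be exchanged for a continuous convex–concave function on a product of compact convex sets (Sion, 1958). With $\mu$ ranging over priors on the class, it gives
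$$\min_{r\in\mathcal R}\max_jE_jS=\max_\mu\min_{r\in\mathcal R}\sum_j\mu_jE_jS.$$
For each $\mu$, apply (10) with $M=\sum_j\mu_jP_j$. This proves (1) and completes the proof of Theorem 1. ∎

The explicit odds (9) need no knowledge of $T$. They use only the models' likelihoods and current forecasts. Section 2.2 shows that the leading constant in (10) cannot be reduced for large $D$, even when the working model is the well-stirred urn.

## 3 Examples with a two-colour urn

From here on $m=2$, all allowances equal $K\ge2$, and $\ell=\log_2K$. Since $D\le2N/K$, Theorem 1 gives
$$A_{\rm lin}\le\sqrt{2TN/K}.\tag{11}$$

### 3.1 Knock-out models

Let $n$ be the largest power of two not exceeding $N$. Choose a positive integer $J$ and a power of two $\theta\ge2$ with
$$2^J\le n,\qquad J\theta\le T,\tag{12}$$
and put $\Delta=n/\theta$.

Each of $n$ rivals starts with a holding $\Lambda_i=1$, and they play a tournament in stages $j=0,\dots,J-1$. Stage $j$ starts with $n/2^j$ survivors, each holding $2^j$. They are paired, and the two members of each pair back opposite colours.

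* If $2^j\le\Delta$, the stage is *fast*. In each round $\Delta/2^j$ pairs play, and each loser gives its whole holding to its opponent. The stage takes $\theta/2$ rounds.
* If $2^j>\Delta$, the stage is *slow*. The pairs play one at a time. In each round the loser gives $\Delta$ to its opponent, until one of the two has nothing.

Play stops after stage $J-1$ or at time $T$, whichever comes first. Let $\tau$ be the number of rounds played. In each of them the total amount transferred is $\Delta$.

The holdings are nonnegative $U$-martingales, and so define models $P_1,\dots,P_n$. Any remaining models are taken equal to $U$. Since $\sum_i\Lambda_i=n$, the average of $P_1,\dots,P_n$ is $U$, and therefore $\max_iE_iS\ge E_US$.

Under $U$, a slow match is a fair gambler's ruin with mean length $(2^j/\Delta)^2$. The slow stages up to stage $j$ thus have total mean length at most $\theta^22^j/n$. The fast stages take at most $T/2$ rounds. By Markov's inequality, the expected number of stages unfinished at time $T$ is at most
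$$\sum_{j<J}\frac{2\theta^22^j}{nT}\ \le\ \eta:=\frac{2^{J+1}\theta^2}{nT}.\tag{13}$$
Once $j$ stages are finished, at most $n/2^j$ holdings are nonzero, so $n^{-1}\sum_i\Lambda_i\log\Lambda_i\ge j\log2$ by convexity. Using (4),
$$\frac1n\sum_{i\le n}E_i\log\Lambda_i(T)\ge(J-\eta)\log2.$$

When rival $i$ plays for an amount $b_t$, a Client who backs it stakes the fraction $b_t/\Lambda_i(t-1)$ on its colour. At reference odds $1/2$ this Client's wealth would be $\Lambda_i$. By (3), $P_i$-almost surely,
$$\log W_T\ge\log\Lambda_i(T)-\sum_{t\text{ won by }i}\frac{2b_t}{\Lambda_i(t)}\big(2q_t(x_t)-1\big).\tag{14}$$
For any functions $\psi_t$ of $x^t$, equation (4) gives
$$\frac1n\sum_{i\le n}E_i\sum_{t\text{ won by }i}\frac{2b_t}{\Lambda_i(t)}\,\psi_t=\frac2\theta\,E_U\sum_{t\le\tau}\psi_t.\tag{15}$$
Under $U$ the conditional mean of $2q_t(x_t)-1$ is $e_t$. Hence, for any odds, these Clients achieve
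$$\frac1n\sum_{i\le n}E_i\log W_T\ \ge\ (J-\eta)\log2-\frac2\theta\,E_US.\tag{16}$$

As a first application, consider Judd's logarithmic odds for a uniform prior, with $N=n=2^J$. They multiply the posterior predictive probabilities by $\exp\alpha_t$, where $\alpha_t\le\log2$ is the mutual information between the model index and $x_t$, given the observed past. The chain rule gives $E_U\sum_t\alpha_t\le\log N$. Since $e_t\le\alpha_t/\log2$, it follows that $E_US\le\log_2N$.

Let $T\to\infty$ with $N$ fixed and $\theta$ of order $T^{1/4}$. By (16), some Client has $E_i\log W_T\ge\log N-o(1)$. Posterior probabilities with no excess already hold every Client to $\log N$.

### 3.2 Knock-out models in games of finite length

The same models determine the order of the least excess without letting $T$ tend to infinity.

**Theorem 2.** *Let $m=2$, let all allowances equal $K\ge2$, and suppose $N\ge25K$ and $T\ge10\ell^2$. Put*
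$$z=\ell\sqrt{\frac N{KT}},\qquad\Psi=\frac T\ell\min\{\ell,\ \log_2(1+z)\}.$$
*Then $\Psi/70\le A_{\log}\le A_{\rm lin}\le6\Psi$.*

When $z\le1$, the quantity $\Psi$ is of order $\sqrt{TN/K}$. When $N\ge K^2T$ it is at least $T/2$, so the average excess per round stays bounded away from zero.

For the lower bound put $y=\min\{\ell,\log_2(1+z)\}$ and $J=\lceil\ell\rceil+1+\lceil y\rceil$. Then $J\le5\ell$ and $2^J\le8K(1+z)$. The hypotheses give $z\le\frac13\sqrt{N/K}$ and $8(1+z)\le N/K$. Hence $2^J\le N$, and so $2^J\le n$.

Let $\theta$ be the largest power of two not exceeding
$$\Theta=\min\Big\{\frac TJ,\ \sqrt{\frac{nT}{2^{J+1}}}\Big\}.$$
Both entries are at least $2$, so $\theta\ge2$, condition (12) holds, and $\eta\le1$. Using $n\ge N/2$,
$$\Theta\ \ge\ \frac T\ell\min\Big\{\frac15,\ \frac z{\sqrt{32(1+z)}}\Big\}\ \ge\ \frac T{8\ell}\min\{z,1\}.$$
For solvent odds the left side of (16) is at most $\ell\log2$. Therefore
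$$E_US\ \ge\ \frac\theta2\lceil y\rceil\log2\ \ge\ \frac{T\log2}{32\,\ell}\,\lceil y\rceil\min\{z,1\}.$$
Now $\lceil y\rceil\min\{z,1\}\ge y\log2$. This is clear for $z\ge1$, and for $z<1$ it follows from $z\ge\log(1+z)$. Thus $E_US\ge(\log2)^2\Psi/32\ge\Psi/70$.

For the upper bound, the odds $q_t\equiv1$ show that $A_{\rm lin}\le T$. If $z\le1$, then (11) gives
$$A_{\rm lin}\le\sqrt2\,\frac T\ell\,z\le\sqrt2\,\frac T\ell\log_2(1+z).$$
If $z>1$, take the family $r$ of section 2.3.2 for the larger allowance $K'=Kz^2$. Its expected total excess is at most $\sqrt2\,T/\ell$ under every model.

Let $p_i$ be the conditional probabilities of $P_i$, put $\beta=\log K/\log K'$, and define $r_i'=\beta r_i+(1-\beta)p_i$. By the inequality of arithmetic and geometric means, along every sequence $x^T$,
$$\prod_tr_i'\ \ge\ (P_i/K')^\beta P_i^{1-\beta}=P_i/K.$$
So $r'$ satisfies (8) with allowance $K$. Passing from $r$ to $r'$ raises the excess in each round by at most $2(1-\beta)\le4(\log_2z)/\ell$. Hence
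$$A_{\rm lin}\le\frac T\ell\big(\sqrt2+4\log_2z\big)\le\frac{6T}\ell\log_2(1+z).$$
This proves Theorem 2. ∎

### 3.3 A poorly stirred urn

Judd illustrates doubt about a model class with an urn that is not properly stirred between draws. A simple version of that doubt already costs an excess of order $\sqrt{TN}$.

Let $n=2^r$. For each word $v$ of $r$ colours, let $P_v$ make fair draws, except that whenever the last $r$ draws spell $v$, the next draw has colour $1$ with probability $(1+\varepsilon)/2$. The class consists of these $n$ Markov chains and $U$.

**Theorem 3.** *Let $K\ge2$ and $L=21K$. Take $\varepsilon=3(\log L)\sqrt{n/T}$, with $T$ large enough that $\varepsilon\le1/2$. Any odds that are solvent for logarithmic utility on this class, with allowance $K$, satisfy*
$$E_US\ \ge\ \frac{\sqrt{nT}}{6L\log L}-\sqrt{T\log K}.$$

For fixed $K$ and large $r$ this matches the order of (11). With forced bets, a total excess of order $r$ would suffice.

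The proof uses one more strategy. At most one colour has odds below $1/2$. Write those odds as $(1-u_t)/2$, with $u_t=0$ if there is no such colour. The *bargain strategy* stakes the fraction $u_t/(1+u_t)$ on that colour. Its wealth $B_t$, with $B_0=1$, is multiplied by $1/(1-u_t)$ on a win and by $1/(1+u_t)$ on a loss. Hence $E_U\log B_T\ge\frac12E_U\sum_tu_t^2$. Solvency under $U$ and the Cauchy–Schwarz inequality give
$$E_U\sum_tu_t\le\sqrt{2T\log K}.\tag{17}$$

Let $\Lambda_v$ be the likelihood ratio of $P_v$ to $U$. Let $\sigma$ be the first time that $\Lambda_v\ge L$, continuing the draws beyond $T$ if necessary. A Client who knows $v$ stakes the fraction $\varepsilon$ on colour $1$ after each occurrence of $v$, until time $\sigma$. At odds $1/2$ this Client's final wealth would be $\Lambda_v(\sigma\wedge T)$.

Under $P_v$, each bet adds to $\log\Lambda_v$ an independent increment of mean at least $\varepsilon^2/2$. By Wald's identity, the expected number of bets up to time $\sigma$ is at most $2\log(2L)/\varepsilon^2$.

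In fair draws, the mean waiting time for a word of length $r$ is at most $2+4+\dots+2^r$ (Li, 1980). So the conditional mean time to each successive bet is at most $2n$. It follows that
$$E_v\sigma\le\frac{4n\log(2L)}{\varepsilon^2}\le\frac T{\log L},$$
and $P_v(\sigma>T)\le1/\log L$. On the event $\sigma>T$, use (4) and $\Lambda\log\Lambda\ge-1$. This gives
$$E_v\log\Lambda_v(\sigma\wedge T)\ \ge\ (\log L-1)-1\ \ge\ \log K+1.$$

By (3), solvency requires each of these $n$ Clients to pay expected fees of at least one. Under $P_v$, a bet in round $t$ has conditional mean fee $\varepsilon(2q_t(1)-1)\le\varepsilon(2e_t+u_t)$. At most one of the Clients bets in any round, and that Client has $\Lambda_v(t-1)<L$. Thus (4) gives
$$n\le\varepsilon L\Big(2E_US+E_U\sum_tu_t\Big).$$
Together with (17), this proves Theorem 3. ∎

## 4 Reserves and bankruptcy

A Forecaster with reserve $K-1$ is bankrupt when the Client's wealth reaches $K$. Let $0<\delta<1$ and suppose $\delta K\ge2$. Odds that are solvent for linear utility with allowance $\delta K$ keep the probability of bankruptcy at most $\delta$. This follows from Markov's inequality, applied to a Client who stops on reaching $K$. By (11), an expected total excess of $\sqrt{2TN/(\delta K)}$ suffices.

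One might hope to charge much less by accepting a substantial risk of bankruptcy. In long games with $N/K$ large compared with $\log K$, this is impossible.

**Theorem 4.** *Let $m=2$ and $0<\delta<1$. There is a constant $C=C(\delta)$ such that, whenever $K\ge2$, $N\ge CK\ell$ and $T\ge\ell^2N/K$, some class of $N$ models has the following property. For any odds with*
$$\max_iE_iS\le(\delta/16)^2\sqrt{TN/K},$$
*there are a model $i$ and a Client strategy with $P_i(W_T\ge K)\ge1-\delta$.*

Put $\varepsilon=\delta/16$ and $H=8\log(\sqrt{2K}/\varepsilon)$. Choose $C\ge2/\varepsilon$ so large that $N\ge CK\ell$ implies $H\le\varepsilon^4N/K$.

Use the knock-out models with $J=\lceil\ell\rceil+2$, so that $4K\le2^J\le8K$ and $J\le4\ell$. Let $\theta$ be the largest power of two not exceeding $\varepsilon\sqrt{TN/K}$. The hypotheses give $\theta\ge2$, condition (12), and $\eta\le32\varepsilon^2$.

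Draw the correct index $I$ uniformly from $1,\dots,n$, so that $x^T$ has marginal law $U$. The Client divides the initial wealth into two equal accounts. The first backs rival $I$ as in section 3.1. The second follows the bargain strategy, and so ends with $B_T/2$. We exclude three events.

The first is that the tournament is unfinished at time $T$. By (13), this has probability at most $32\varepsilon^2$. Outside this event, $\Lambda_I(T)=2^J\ge4K$ almost surely.

The second is that $\sum_tu_t^2>H$ and yet $B_T<2K$. Since
$$\tfrac12\big(\sqrt{1-u}+\sqrt{1+u}\big)\le\exp(-u^2/8),$$
the process $B_t^{-1/2}\exp(\sum_{s\le t}u_s^2/8)$ is a $U$-supermartingale. This event therefore has probability at most $\sqrt{2K}\exp(-H/8)=\varepsilon$.

For the third, let $\chi_t$ be the indicator that $\sum_{s\le t}u_s^2\le H$, which is a function of $x^{t-1}$. Put
$$F=\sum_{t\text{ won by }I}\frac{2b_t}{\Lambda_I(t)}\,\chi_t\big(2q_t(x_t)-1\big)_+.$$
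Under $U$, the conditional mean of $(2q_t(x_t)-1)_+$ is $e_t+u_t/2$. Also $\sum_t\chi_tu_t\le\sqrt{TH}$. By (15),
$$EF\le\frac{2E_US+\sqrt{TH}}\theta\le6\varepsilon.$$
The third event is $F>\log2$, and it has probability at most $9\varepsilon$.

The three probabilities sum to less than $\delta$. Suppose none of the events occurs. If $\sum_tu_t^2>H$, the second account ends with at least $K$. Otherwise every $\chi_t$ equals one, and by (14) the first account ends with at least $\frac12\cdot4K\exp(-F)\ge K$.

So $W_T\ge K$ with probability at least $1-\delta$ on average over $I$, and hence for some value of $I$. ∎

## 5 Summary, discussion and conclusions

We have removed the obligation to bet from Judd's game and found the least excess for the worst finite model class. In a long game with a large Kraft sum it is asymptotically $\sqrt{2(1-1/m)TD}$. Judd's Forecaster must know the Client's utility. Here the upper bound protects against a Client who maximises expected wealth, and the matching lower bound needs only logarithmic utility, so knowing which of the two applies saves nothing to leading order.

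The results also show where the excess should be placed. Judd's common factor measures the posterior average disagreement among the models, which is the right quantity when the Client must bet. The odds (9) respond to the strongest single dissent, after discounting models whose likelihood is small compared with $K$ times that of the working model.

The results have limits. Solvency is guaranteed only when Nature belongs to the class. The lower bounds use classes that depend on $T$, and a particular class, such as Judd's frequency or Gaussian model, may be much cheaper than the worst one. The sharp constant is proved for expected utility, with $T$ tending to infinity before $D$. For games of finite length and for the probability of bankruptcy, we have determined only the order, and only for two events. Lastly, the explicit odds (9) meet the bound under a chosen prior or working model. Our odds for the worst model come from a convex programme over all histories, and we do not know an equally simple formula for them.
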